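# Nonnegative estimates of densities and related objects: how small can the bias be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the worst-case bias of a nonnegative estimator of $\psi\{f(x)\}$ can be at a given variance, where $f$ is a $d$-variate density of smoothness $s\ge2$. Nonnegativity costs nothing in rate until the bias reaches $n^{-s/d}$. What happens next depends on $\psi$. Whatever the variance, the bias cannot be of smaller order than $n^{-s/d}$ for a negative power of the density, or than $n^{-2s/d}$ for a positive noninteger power. Positive integer powers have no such floor. We obtain the exact order of the bias–variance frontier for every power. For positive powers it is worse at the boundary of the support than in the interior, which is not so if estimates may be negative. For general $\psi$, floors of order $n^{-js/d}$ arise from a moment problem on the nonnegative integers, and every $j\ge1$ occurs.

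## 1 Introduction

We study what it costs, in bias, to require that an estimate of a density, or of a related object such as its reciprocal, be nonnegative. In mean squared error the requirement is free, because truncation at zero only helps. But truncation changes the expectation, and the expectation is what survives when estimates are averaged or fed into a simulation algorithm.

The question is prompted by Pinkse and Schurter (2020). They divide a nonnegative kernel estimator by a correction built from estimated derivatives of the log density. The ratio is nonnegative, yet it has the limit distribution of a higher order kernel estimator, also at the boundary. They show that its leading bias term can be removed, and they recommend it for problems in which the density enters a logarithm or a denominator. We ask how far such bias reduction can be taken by any nonnegative estimator.

Let $v$ be the permitted variance. Without a sign restriction, the least worst-case bias is of order $(nv)^{-s/d}$ for every smooth nonconstant $\psi$. Nonnegative estimators match this rate for $v\le1$, that is, until the window contains about one observation. For $v\ge1$ and $\psi(y)=y^\alpha$, their least bias is of order

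$$
\begin{cases}
n^{-s/d}, & \alpha<0,\\
n^{-s/d}v^{-\gamma/\alpha}, & \alpha=1,2,\dots,\\
n^{-s/d}v^{-\gamma/\lceil\alpha\rceil}+n^{-2s/d}, & \alpha>0\text{ not an integer},
\end{cases}
\qquad
\gamma=\frac{2(s+d)}{d(d+r+2)},
\tag{1}
$$

where $r$ is the number of coordinates in which $x$ is at the boundary. Our upper and lower bounds agree up to constants, without logarithmic factors.

Nonnegative density estimators with reduced bias go back at least to Terrell and Scott (1980); see also Jones, Linton and Nielsen (1995), Jones and Foster (1996), Loader (1996), and Hjort and Jones (1996). These papers study particular estimators whose windows contain a growing number of observations. Bertin and Klutchnikoff (2026) obtain minimax risks at very general boundary points, but minimax risk does not detect a sign restriction. Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the bias–variance trade-off over all estimators, also without a sign restriction. The lower bound in our theorem 1 uses their type of argument.

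The closest impossibility result is due to Jacob and Thiery (2015), who consider exactly unbiased nonnegative estimation of a function of a mean from a stream of nonnegative draws. They show that the function must be increasing, and that power series with nonnegative coefficients can be estimated. Our floor for decreasing $\psi$ is a quantitative counterpart of their first observation. To our knowledge, the floors of higher order, the exponent $\gamma/\lceil\alpha\rceil$, and the estimators attaining them are new.

Our construction borrows several devices. Expansion around a pilot estimate is familiar from Robins et al. (2008), and the truncation in lemma 3 is of the type introduced by Smolyak (1963). The positivity argument in lemma 2 is related to those used for Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005).

## 2 Estimator

Let $x_1,\dots,x_n$ be i.i.d. with density $f$ on $[0,\infty)^r\times\mathbb R^{d-r}$. The point of evaluation is the origin, which is interior if $r=0$ and on the boundary otherwise. Write $U_h=[0,h]^r\times[-h,h]^{d-r}$.

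Fix $s\ge2$, $0<a<b$ and $M,\rho>0$, with $b\operatorname{vol}(U_\rho)<1$. Let $\mathscr F$ be the class of densities that satisfy the following conditions on $U_\rho$:

- $a\le f\le b$;
- the partial derivatives of $\log f$ of orders $1,\dots,\lceil s\rceil-1$ are bounded by $M$;
- those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$.

We call $\psi$ smooth if it is infinitely differentiable on an open interval containing $[a,b]$. Define

$$
\mathscr B(v)=\inf\Big\{\sup_{f\in\mathscr F}\big|\mathbb E_f\hat\psi-\psi\{f(0)\}\big|\ :\ \sup_{f\in\mathscr F}\operatorname{Var}_f\hat\psi\le v\Big\},
$$

where the infimum is over all estimators. Let $\mathscr B_+(v)$ be the same infimum over nonnegative estimators. We allow $v=\infty$.

Our estimator of $f(0)$ starts from a ratio, as does that of Pinkse and Schurter. Let $\hat f_W$ be the histogram estimator on a small box $W$, and write its mean as $f(0)+D$. We would like to divide it by $1+D/f(0)$. Dividing by an estimate creates bias, so we use

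$$
\hat f=\hat f_W\sum_{j=0}^{J-1}(-1)^jZ_1\cdots Z_j,
\tag{2}
$$

where $J$ is a constant and $Z_1,Z_2,\dots$ are estimators of $D/f(0)$ from independent subsamples. They are constructed so that $|Z_j|\le1/2$ always, which makes $\hat f$ nonnegative.

The $Z_j$ estimate derivatives on a window $U_h$ containing $\lambda\lesssim1$ observations on average. The box $W$ is narrower. Its sides are of order $\lambda h$ in the first $r$ coordinates and $\sqrt\lambda\,h$ in the others.

**Example 1.** Let $d=1$ and let $W$ have length $h_W$. At the boundary, $D$ is of order $h_Wf'(0)$. A single observation moves an estimate of $f'(0)$ by about $1/(nh^2)$, so keeping $Z_j$ bounded calls for $h_W\lesssim nh^2$. In the interior, $D$ is of order $h_W^2f''(0)$, and the same reasoning gives $h_W^2\lesssim nh^3$. Lemma 4 shows that the remaining bias is $O(nh^{s+1})$ in both cases. ∎

For other targets we use

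$$
\hat\psi=\sum_{k=0}^K\hat\chi_k\,\hat f_1\cdots\hat f_k,
\tag{3}
$$

where the $\hat f_i$ are independent copies of (2). The $\hat\chi_k$ are nonnegative weights, estimated on a window with $\lambda\asymp1$. Appendix A gives the full definitions.

## 3 Limit results

Fix $\epsilon\in(0,1)$. All statements hold for sufficiently large $n$, with constants that depend on neither $n$ nor $v$.

### 3.1 General functions of the density

Our first theorem provides the benchmark and the range in which nonnegativity is free.

**Theorem 1.** *Let $\psi$ be smooth and not constant on $[a,b]$. Then $\mathscr B(v)\asymp(nv)^{-s/d}$ for $n^{\epsilon-1}\le v\le n^{1/\epsilon}$. If $\psi>0$, then also $\mathscr B_+(v)\asymp(nv)^{-s/d}$ for $n^{\epsilon-1}\le v\le1$.*

To describe larger variances, let $\mathscr M_j\subset\mathbb R^{j+1}$ be the convex cone generated by the vectors $(1,k,\dots,k^j)$, $k=0,1,2,\dots$. Its elements are moment vectors of measures on the nonnegative integers. Let

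$$
\mu_j(y)=\big(\psi(y),\ (y\partial_y)\psi(y),\ \dots,\ (y\partial_y)^j\psi(y)\big).
$$

**Theorem 2.** *Let $\psi$ be smooth and positive, and let $j\ge1$.*

*(i) If $\mu_j(y)$ lies outside the closure of $\mathscr M_j$ for some $y\in(a,b)$, then $\mathscr B_+(\infty)\gtrsim n^{-js/d}$.*

*(ii) If $\mu_{j-1}(y)$ lies in the interior of $\mathscr M_{j-1}$ for every $y\in[a,b]$, then $\mathscr B_+(n^A)\lesssim n^{-js/d}$ for some $A<\infty$.*

When both conditions hold we say that the floor is $n^{-js/d}$. Infusino et al. (2017) give computable conditions for membership in these cones.

The integers enter as follows. A nonnegative estimator can be used to reweight the distribution of the sample. If its bias is small, then $\mu_j/\psi$ approximates the moments, under the reweighted distribution, of the number of observations very close to the origin.

**Example 2.** If $\psi$ decreases anywhere in $[a,b]$, both conditions hold with $j=1$. So the floor for $1/f(0)$ is $n^{-s/d}$. ∎

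**Example 3.** Let $\psi(y)=y^\alpha$ with $\alpha>0$ not an integer. Then $\mu_1=y^\alpha(1,\alpha)$ is interior to $\mathscr M_1$. But $\mu_2=y^\alpha(1,\alpha,\alpha^2)$ describes a count with mean $\alpha$ and variance zero. The polynomial $(t-\lfloor\alpha\rfloor)(t-\lceil\alpha\rceil)$ is nonnegative on the integers and negative at $\alpha$, so it separates $\mu_2$ from the closure of $\mathscr M_2$. This is a violation of the Percus–Yamada condition (see Infusino et al., 2017). The floor is $n^{-2s/d}$. ∎

**Example 4.** Let $\psi(y)=1+y+\dots+y^{j-1}-cy^j$. For $c=0$, the vector $\mu_{j-1}(y)$ is a strictly positive combination of $j$ linearly independent generators. Hence (ii) holds for small $c>0$. Evaluating $t(t-1)\cdots(t-j+1)$ at $t=y\partial_y$ and applying it to $\psi$ gives $-c\,j!\,y^j<0$, so (i) holds as well. Thus every $j$ occurs. ∎

### 3.2 Powers of the density

For powers, including the density itself, we obtain the whole frontier.

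**Theorem 3.** *Let $\psi(y)=y^\alpha$ with $\alpha\ne0$. For $1\le v\le n^{1/\epsilon}$, the exact order of $\mathscr B_+(v)$ is given by (1).*

The ceiling in (1) has the same origin as the moment problem. A count with mean $\alpha$ must sometimes reach $\lceil\alpha\rceil$. The estimator must therefore draw part of its expectation from the rare event that $\lceil\alpha\rceil$ observations fall in a very small box.

## 4 Asymptotic comparisons

For $d=1$ and $v\ge1$, the orders of the least bias are as follows.

| Target | Unrestricted | Nonnegative, interior | Nonnegative, boundary |
|---|---|---|---|
| $f$ | $(nv)^{-s}$ | $n^{-s}v^{-2(s+1)/3}$ | $n^{-s}v^{-(s+1)/2}$ |
| $f^2$ | $(nv)^{-s}$ | $n^{-s}v^{-(s+1)/3}$ | $n^{-s}v^{-(s+1)/4}$ |
| $\sqrt f$ | $(nv)^{-s}$ | $n^{-s}v^{-2(s+1)/3}+n^{-2s}$ | $n^{-s}v^{-(s+1)/2}+n^{-2s}$ |
| $1/f$ | $(nv)^{-s}$ | $n^{-s}$ | $n^{-s}$ |

A fixed nonnegative kernel gives bias of order $(nv)^{-2}$ in the interior and $(nv)^{-1}$ at the boundary, however smooth $f$ is. The best nonnegative estimators do not saturate in this way, since $\gamma$ grows linearly in $s$. But $\gamma<s/d$ unless $s=2$ and $r=0$, so they do not keep up with higher order kernels either.

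For $f$ itself and $v\le c/\log n$, truncating a higher order kernel estimator already attains the rate in theorem 1, by Bernstein's inequality. Theorem 1 extends this rate to all smooth positive targets and up to $v=1$. By theorem 3, that range is sharp.

Limit distributions do not yield results of this kind, as the next example shows.

**Example 5.** Take the local linear estimator of Pinkse and Schurter at the boundary, with their $g(t)=t(1-t)$ and a truncated Epanechnikov kernel. Suppose $[0,h]$ contains exactly one observation, located at $th$ with $t\le1/4$. Their slope estimate then satisfies $h\hat\beta_1=-g'(t)/g(t)\le-1/(2t)$. The denominator of their estimator is at most $3t$, and its numerator is at least $1/(nh)$. Since $\int_0^{1/4}t^{-1}\,dt=\infty$, the estimator has infinite mean. This is compatible with their theorem, in which bias refers to the mean of the limit distribution. ∎

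## 5 Applications

### 5.1 Averages over many markets

Suppose that $T=n^\tau$ independent markets, $\tau>0$, each supply $n$ observations, from densities $f_1,\dots,f_T\in\mathscr F$. We estimate $T^{-1}\sum_t\psi\{f_t(0)\}$ by applying one estimator in each market and averaging. If that estimator has maximal bias $\beta$ and maximal variance $v$, the worst-case mean squared error lies between $\max(\beta^2,v/T)$ and $\beta^2+v/T$.

By theorem 1, the best root mean squared error is of order $(nT)^{-s/(2s+d)}$, and nonnegative estimates attain it if $T\le n^{2s/d}$. For $\psi(y)=1/y$, their best error remains of order $n^{-s/d}$ for all larger $T$. With $s=2$ and $d=4$, for instance, markets beyond the first $n$ do not improve the rate unless negative estimates are allowed.

For the density itself with $d=r=1$ and $s=2$, nonnegativity changes the rate from $(nT)^{-2/5}$ to $n^{-1/2}T^{-3/8}$ once $T\ge n^4$.

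### 5.2 Propensity scores

If the covariate density of the controls and the treatment probability are known, the propensity score at the origin is $p=f(0)/\{f(0)+c\}$ for a known $c>0$. As a function of $f(0)$, it is increasing with negative second derivative. Theorem 2 therefore gives the floor $n^{-2s/d}$ for $p$, and $n^{-s/d}$ for $1-p$ and $1/p$. In contrast, $1/(1-p)=1+f(0)/c$ has no floor. In particular, every estimator of $p$ with values in $[0,1]$ has worst-case bias of order at least $n^{-s/d}$.

### 5.3 Simulated likelihoods

A pseudo-marginal algorithm requires nonnegative likelihood estimates, and its stationary distribution is the posterior formed from their expectation (Andrieu and Roberts, 2009). Suppose the likelihood is the value of a density in $\mathscr F$ and is estimated from $n$ simulations. Theorem 1 gives bias $O(n^{-s/d})$ with bounded variance, compared with $O(n^{-2/d})$ for a nonnegative kernel. For a tempered likelihood $f^\alpha$ with $0<\alpha<1$, no nonnegative estimate from $n$ simulations has worst-case bias $o(n^{-2s/d})$.

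## 6 Conclusion

Nonnegativity and bias reduction are compatible down to the scale of the spacing between observations. Below that scale, the attainable bias depends on the boundary and on how well the target can be matched locally by nonnegative combinations of integer powers of the density.

Our results concern rates. The estimators use $a$, $b$ and $s$, and we have not optimized their constants. The upper bounds cover variances that are polynomial in $n$, and theorem 2 does not settle all cases in which the moment vectors touch the boundaries of the cones.

## A Proofs

### A.1 Definitions

Constants $c,C>0$ do not depend on $n$, $v$, $f$, or the indices $\ell,L,\Lambda$ below. Let $\delta=n^{-\epsilon/(8d)}$ and let $J$ be an even integer. Every rate that we claim exceeds a fixed power of $n$, so we can fix $J$ large enough to make $\delta^J$ negligible.

**Pilot.** From the first $\lfloor n/2\rfloor$ observations, compute the histogram estimate on $U_h$ with $h=n^{-1/(4d)}$. Let $\tilde y$ be its projection onto $[a,b]$. By Hoeffding's inequality,

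$$
|\tilde y-f(0)|\le C\delta
\tag{4}
$$

except with probability at most $2\exp(-cn^{1/4})$.

**Poisson samples.** Given $Q\le Cn^{1-\epsilon}$, let $m=n/(4Q)$. Draw $Q$ independent Poisson($m$) sample sizes and fill the samples with the remaining observations. If these run out, which has probability at most $e^{-cn}$, set the estimate to zero. Up to that event, we have $Q$ independent Poisson processes with intensity $mf$.

In section A.2, expectations refer to these processes and are conditional on a pilot satisfying (4). Nonnegativity and all deterministic bounds hold for every $\tilde y\in[a,b]$. The estimators used in the theorems have fourth moments bounded by a power of $n$. By the Cauchy–Schwarz inequality, the two exceptional events therefore change their first two moments by less than any power of $n$. The random sample sizes can be averaged out, which preserves the mean and nonnegativity and does not increase the variance.

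**Projections.** Define $h_0$ by $m\operatorname{vol}(U_{h_0})=1$, and let $h_\ell=2^{-\ell}h_0$. Note that $h_0\le C\delta$. Let $\Pi_\ell$ be the $L^2(U_{h_\ell})$ projection onto the polynomials of degree less than $s$. For a fixed polynomial $\mathcal K$,

$$
\Pi_\ell f(u)=h_\ell^{-d}\int_{U_{h_\ell}}\mathcal K(u/h_\ell,u'/h_\ell)f(u')\,du'.
\tag{5}
$$

On $U_\rho$, the class $\mathscr F$ lies in a Hölder ball of order $s$. Since $\Pi_\ell$ reproduces the Taylor polynomial of $f$, the residual $R_\ell=f-\Pi_\ell f$ satisfies

$$
|R_\ell|\le Ch_\ell^s,\qquad|\nabla R_\ell|\le Ch_\ell^{s-1},\qquad\operatorname{Lip}(\nabla R_\ell)\le Ch_\ell^{s-2}\quad\text{on }U_{h_\ell}.
\tag{6}
$$

Write $g_\ell=\Pi_\ell f(0)$.

### A.2 Upper bounds

The first lemma replaces a kernel sum by a bounded statistic with almost the same mean.

**Lemma 1.** *Let $\kappa$ be a bounded function that vanishes outside $U_{h_\ell}$. One Poisson sample yields a statistic $\hat I$ with*

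$$
|\hat I|\le C\|\kappa\|_\infty/m,\qquad\Pr(\hat I\ne0)\le C2^{-d\ell},\qquad\mathbb E\hat I=\{1+O(\delta^J)\}\int\kappa f.
$$

**Proof.** The number $N$ of points in $U_{h_\ell}$ is Poisson with mean $z\le b2^{-d\ell}$. Let $\tilde z=2^{-d\ell}\tilde y$, so that $|z-\tilde z|\le C\delta$. Write the Taylor polynomial of $e^z$ about $\tilde z$, of degree $J-1$, as $\sum_{i=0}^{J-1}\tau_iz^i/i!$. The $\tau_i$ are known and bounded by $C$. Set $\tau_i=0$ for all other $i$, and define

$$
\hat I=\frac{\tau_{N-1}}m\sum_i\kappa(x_i).
$$

This vanishes unless $1\le N\le J$, which gives the first two claims. Conditioning on $N$,

$$
\mathbb E\hat I=\frac{\mathbb E(N\tau_{N-1})}z\int\kappa f=e^{-z}\sum_{i=0}^{J-1}\frac{\tau_iz^i}{i!}\int\kappa f.
$$

Taylor's theorem gives the third claim. ∎

**Lemma 2.** *Let $\chi$ be smooth and positive. There is a constant $\Lambda_0$ such that $\Lambda\ge\Lambda_0$ Poisson samples yield a statistic $\hat\chi$ with $0\le\hat\chi\le C$, $\mathbb E\hat\chi=\chi(g_0)+O(\delta^J)$ and $\operatorname{Var}\hat\chi\le C/\Lambda$.*

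**Proof.** By lemma 1 and (5), there are i.i.d. statistics $\xi_1,\dots,\xi_\Lambda$ with mean $g_0+O(\delta^J)$ and absolute value at most a constant $C_1$.

Let $p(z)$ be the Taylor polynomial of $\chi$ about $\tilde y$, of degree $J-1$, plus $C_2(z-\tilde y)^J$. The Taylor polynomial is bounded on $[-C_1,C_1]$, and it exceeds a positive constant within a fixed distance of $\tilde y$. Since $J$ is even, a large $C_2$ makes $p\ge c$ on $[-C_1,C_1]$, uniformly in $\tilde y$.

Obtain $\hat\chi$ by replacing each $z^i$ in $p$ with the average of $\xi_{t_1}\cdots\xi_{t_i}$ over distinct indices. Then

$$
\mathbb E\hat\chi=p(\mathbb E\xi_1)=\chi(g_0)+O(\delta^J),
$$

because $|g_0-\tilde y|\le C\delta$. A fraction at most $i^2/\Lambda$ of all $i$-tuples contains a repeated index. Hence $|\hat\chi-p(\bar\xi)|\le C/\Lambda$, where $\bar\xi$ is the sample mean, and so $\hat\chi\ge0$ for $\Lambda\ge\Lambda_0$. Changing one $\xi_t$ changes $\hat\chi$ by at most $C/\Lambda$, so the Efron–Stein inequality gives the variance bound. ∎

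Next we estimate powers of the relative pilot error $\zeta=1-f(0)/\tilde y$, which is $O(\delta)$.

**Lemma 3.** *For $1\le j<J$ and $L\ge0$, $j$ Poisson samples yield a statistic $\hat P_{jL}$ with*

$$
|\hat P_{jL}|\le C(L+1)^{j-1}2^{dL},\qquad\mathbb E\hat P_{jL}^2\le C(L+1)^{2j-2}2^{dL},
$$

$$
|\mathbb E\hat P_{jL}-\zeta^j|\le C\{\delta(L+1)\}^{j-1}h_L^s+C\delta^J.
$$

**Proof.** Write $\zeta=\sum_{\ell\ge0}\zeta_\ell$, with $\zeta_0=1-g_0/\tilde y$ and $\zeta_\ell=(g_{\ell-1}-g_\ell)/\tilde y$ for $\ell\ge1$. By (4) and (6), $|\zeta_\ell|\le Ch_0^s2^{-s\ell}$ for $\ell\ge1$, and $|\zeta_\ell|\le C\delta2^{-s\ell}$ for all $\ell$.

Apply lemma 1 to $g_0$ and to each $g_{\ell-1}-g_\ell$. This gives statistics $\hat\zeta_\ell$ with

$$
|\hat\zeta_\ell|\le C2^{d\ell},\qquad\mathbb E\hat\zeta_\ell^2\le C2^{d\ell},\qquad|\mathbb E\hat\zeta_\ell-\zeta_\ell|\le C\delta^J2^{-s\ell}.
$$

With superscripts indicating the sample used, define

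$$
\hat P_{jL}=\sum_{\ell_1+\dots+\ell_j\le L}\hat\zeta^{(1)}_{\ell_1}\cdots\hat\zeta^{(j)}_{\ell_j}.
$$

At most $(i+1)^{j-1}$ multi-indices have sum $i$. The first two bounds follow from the triangle inequality in $L^\infty$ and $L^2$.

Replacing each $\mathbb E\hat\zeta_\ell$ by $\zeta_\ell$ changes the mean by $O(\delta^J)$. Every omitted multi-index has a positive component, so the omitted terms of $\zeta^j$ contribute at most

$$
C\delta^{j-1}h_0^s\sum_{i>L}(i+1)^{j-1}2^{-si}\le C\{\delta(L+1)\}^{j-1}h_L^s.\qquad∎
$$

We can now construct (2).

**Lemma 4.** *For $L\ge0$, let $V=2^{Ld(d+r+2)/2}$. A bounded number of Poisson samples yields a statistic $\hat f\ge0$ with*

$$
\mathbb E\hat f^2\le CV,\qquad|\mathbb E\hat f-f(0)|\le Ch_0^sV^{-\gamma}+C\delta^J.
$$

**Proof.** Let $h=h_L$ and $\theta=\eta2^{-dL}$, where the constant $\eta\in(0,1]$ is chosen below. Until then, constants do not depend on $\eta$. Let

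$$
W=[0,\theta h]^r\times[-\sqrt\theta\,h,\sqrt\theta\,h]^{d-r}.
$$

Write $\Delta F$ for the average of a function $F$ over $W$, minus $F(0)$. Taylor's theorem and the symmetry of $W$ in its last $d-r$ coordinates give

$$
|\Delta F|\le C\theta\{h|\nabla F(0)|+h^2\operatorname{Lip}(\nabla F)\}.
\tag{7}
$$

Let $D=\Delta f$, $D_0=\Delta\Pi_0f$, and $D_\ell=\Delta(\Pi_\ell f-\Pi_{\ell-1}f)$ for $1\le\ell\le L$. By (6) and (7),

$$
|D|\le C\theta h,\qquad|D_\ell|\le C\theta h2^{-(s-1)\ell},\qquad\Big|D-\sum_{\ell=0}^LD_\ell\Big|\le C\theta h^s.
\tag{8}
$$

By (5) and (7), $D_\ell=\int\kappa f$ for a function $\kappa$ that vanishes outside $U_{h_{\max(\ell-1,0)}}$ and is bounded by $C\theta hh_\ell^{-d-1}$. Its estimator $\hat D_\ell$ from lemma 1 therefore satisfies

$$
|\hat D_\ell|\le C\theta(h/h_\ell)2^{d\ell}=C\eta2^{-(d+1)(L-\ell)}.
\tag{9}
$$

From separate samples, compute $\hat A_i=\tilde y^{-1}\big(1+\sum_{j=1}^{J-1}\hat P_{ji}\big)$ for $0\le i\le L$. Since $1/f(0)=1/\{\tilde y(1-\zeta)\}$, lemma 3 gives

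$$
|\hat A_i|\le C(i+1)^J2^{di},\qquad|\mathbb E\hat A_i-1/f(0)|\le C(i+1)^Jh_i^s+C\delta^J.
\tag{10}
$$

All the $\hat D_\ell$ use one sample and all the $\hat A_i$ use the same $J-1$ others. Define

$$
Z=\sum_{\ell=0}^L\hat D_\ell\hat A_{L-\ell}.
$$

By (9) and (10), $|Z|\le C\eta\sum_{i\ge0}(i+1)^J2^{-i}$. Fix $\eta$ so that this is at most $1/2$. By (8), (10) and independence,

$$
\Big|\mathbb EZ-\frac D{f(0)}\Big|\le C\theta h\sum_{i=0}^L2^{-(s-1)(L-i)}(i+1)^Jh_0^s2^{-si}+C\theta h^s+C\delta^J.
$$

The first term equals $C\theta h^sh_0\sum_{i\le L}(i+1)^J2^{-i}$. So the right side is at most $C\theta h^s+C\delta^J$.

Let $\hat f_W$ be the number of points of a further sample in $W$, divided by $m\operatorname{vol}(W)$. Define $\hat f$ by (2), with independent copies of $Z$. The sum in (2) lies between 0 and 2, and

$$
m\operatorname{vol}(W)=2^{-dL}\theta^{(d+r)/2}\asymp1/V.
$$

Hence $\hat f\ge0$ and $\mathbb E\hat f^2\le CV$. Finally,

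$$
\mathbb E\hat f=\{f(0)+D\}\sum_{j=0}^{J-1}(-\mathbb EZ)^j=f(0)+O(\theta h^s+\delta^J),
$$

because $|D|\le C\delta$. It remains to note that $\theta h^s=\eta h_0^s2^{-(s+d)L}=\eta h_0^sV^{-\gamma}$. ∎

**Lemma 5.** *Suppose that on a neighborhood of $[a,b]$,*

$$
\mu_{j-1}(y)=\sum_{k=0}^Kp_k(y)(1,k,\dots,k^{j-1}),
\tag{11}
$$

*where each $p_k$ is either zero or smooth and positive. For $V$ as in lemma 4, a bounded number of Poisson samples yields $\hat\psi\ge0$ with*

$$
\mathbb E\hat\psi^2\le CV^K,\qquad|\mathbb E\hat\psi-\psi\{f(0)\}|\le C(h_0^sV^{-\gamma}+h_0^{js}+\delta^J).
$$

**Proof.** By (11) and Taylor's theorem, $\psi(ye^t)=\sum_kp_k(y)e^{kt}+O(|t|^j)$. Take $y=g_0$ and $t=\log\{f(0)/g_0\}=O(h_0^s)$. With $\chi_k(y)=p_k(y)y^{-k}$, this gives

$$
\psi\{f(0)\}=\sum_{k=0}^K\chi_k(g_0)f(0)^k+O(h_0^{js}).
$$

Now use (3), with independent factors from lemma 4 and from lemma 2 with constant $\Lambda$. ∎

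### A.3 Lower bounds

Fix $y\in(a,b)$ and a density $f_0$ equal to $y$ on $U_\rho$. Call an infinitely differentiable function with compact support in $(-1,1)^d$ a bump. For a fixed vector $w$ of bumps, define

$$
f_t(u)=\frac{f_0(u)e^{t\cdot w(u/h)}}{\Gamma(t)},\qquad\Gamma(t)=1+yh^d\Phi(t),\qquad\Phi(t)=\int_{U_1}(e^{t\cdot w}-1).
$$

For a small constant $c$ and all small $h$, we have $f_t\in\mathscr F$ whenever $\|t\|_\infty\le t_0:=ch^s$.

Let $Y_w=\sum_{i=1}^nw(x_i/h)$. For an estimator $\hat\psi$ with maximal bias $\beta<\infty$, a change of measure gives

$$
G(t):=\mathbb E_0\big(\hat\psi e^{t\cdot Y_w}\big)=\Gamma(t)^n\Big[\psi\big\{ye^{t\cdot w(0)}/\Gamma(t)\big\}+\beta(t)\Big],\qquad|\beta(t)|\le\beta.
\tag{12}
$$

Since $Y_w$ is bounded, $G$ can be differentiated under the expectation. Throughout, $w_0$ is a bump with $0\le w_0\le1$ and $w_0(0)=1$.

**Lemma 6.** *If $\psi$ is smooth and not constant on $[a,b]$, then $\mathscr B(v)\ge c(nv)^{-s/d}$ for $v\ge n^{\epsilon-1}$.*

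**Proof.** Choose $y$ with $\psi'(y)\ne0$, and take $w=w_0$. The target changes by at least $ct_0$ between $t=0$ and $t=t_0$. On the other hand,

$$
|\partial_t\mathbb E_t\hat\psi|=|\operatorname{Cov}_t(\hat\psi,Y_w)|\le C(vnh^d)^{1/2}.
$$

If $h^d$ is a sufficiently small multiple of $1/(nv)$, the mean changes by at most half as much as the target. Hence $\beta\ge ch^s$. ∎

**Lemma 7.** *Let $P$ be a polynomial of degree at most $j$ that is nonnegative on $\{0,1,2,\dots\}$. If $P(y\partial_y)\psi(y)<0$ for some $y\in(a,b)$, then $\mathscr B_+(\infty)\ge cn^{-js/d}$.*

**Proof.** Take $w=\big(w_0,\,2w_0(1-w_0)\big)$ and write $Y_w=(Y_1,Y_2)$. Because $\min(w_0,1-w_0)\le2w_0(1-w_0)$, the distance from $Y_1$ to the nearest nonnegative integer is at most $\min(Y_2,1/2)$. By the mean value theorem, there is a constant $C_3$ such that

$$
P^*(Y_1,Y_2):=P(Y_1)+C_3(1+Y_1)^{j-1}Y_2\ge0.
$$

The polynomial $P^*$ has degree at most $j$. If $\hat\psi\ge0$, then

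$$
P^*(\partial_t)G(t)=\mathbb E_0\{\hat\psi P^*(Y_w)e^{t\cdot Y_w}\}\ge0.
\tag{13}
$$

Let $h^d=\lambda/n$ for a constant $\lambda$, and let $G^*(t)=\Gamma(t)^n\psi\{ye^{t_1}/\Gamma(t)\}$. As $n\to\infty$, the function $G^*$ converges to $e^{\lambda y\Phi(t)}\psi(ye^{t_1})$, with all derivatives and uniformly near $t=0$. At $\lambda=0$ and $t=0$, applying $P^*(\partial_t)$ to this limit gives $P(y\partial_y)\psi(y)<0$. We can therefore fix $\lambda>0$ such that, for large $n$,

$$
P^*(\partial_t)G^*\le-c\quad\text{on }[-t_0,t_0]^2.
$$

By (12), $|G-G^*|\le2\beta$ on the same square.

Let $\pi$ be an infinitely differentiable probability density with compact support in $(-1,1)^2$. Integrate (13) against $t_0^{-2}\pi(t/t_0)$, and integrate the term involving $G-G^*$ by parts. This gives $0\le-c+C\beta t_0^{-j}$. Since $t_0\asymp n^{-s/d}$, the claim follows. ∎

**Lemma 8.** *Let $\psi(y)=y^\alpha$ with $\alpha>0$, and let $k=\lceil\alpha\rceil$. Then $\mathscr B_+(v)\ge cn^{-s/d}v^{-\gamma/k}$ for all $v\ge1$.*

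**Proof.** For a small constant $c_0$, let

$$
\lambda=c_0v^{-2/\{k(d+r+2)\}},\qquad h^d=\lambda/n.
$$

Then $\lambda h^s$ is a constant multiple of $n^{-s/d}v^{-\gamma/k}$. Suppose that $\hat\psi\ge0$ has variance at most $v$ and maximal bias $\beta\le\lambda h^s$. We derive a contradiction.

For a scalar bump $w$ and $|t|\le t_0$, we have $\Gamma(t)=1+O(t_0\lambda/n)$. So (12) gives

$$
G(t)=y^\alpha e^{\alpha tw(0)}+O(t_0\lambda).
$$

Because $\hat\psi\ge0$, the function $G$ is convex. Hence $G'(0)$ lies between its difference quotients over $[-t_0,0]$ and $[0,t_0]$, and

$$
\mathbb E_0(\hat\psi Y_w)=\alpha y^\alpha w(0)+O\{\lambda+h^sw(0)^2\},
\tag{14}
$$

with constants that do not depend on $c_0\le1$.

Let $q(u)=\sum_{i\le r}u_i+\sum_{i>r}u_i^2$, which is nonnegative on the support. For a constant $C_4$, let $N$ count the observations with $q(x_i/h)\le C_4\lambda$. Then

$$
Y_{w_0}\le N+\frac{Y_{qw_0}}{C_4\lambda}.
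$$

Put $\sigma=(\alpha-k+1)y^\alpha>0$. Applying (14) to $w_0$ and to $qw_0$, which vanishes at the origin, gives

$$
\mathbb E_0\{\hat\psi(N-k+1)\}\ge\sigma-C(\lambda+h^s)-C/C_4\ge\sigma/2,
\tag{15}
$$

provided that we take $C_4$ large, then $c_0$ small, and $n$ large.

Under $f_0$, the count $N$ is binomial with mean

$$
\nu\le Cnh^d\lambda^{r+(d-r)/2}=C\lambda^{(d+r+2)/2},
$$

which is at most one for small $c_0$. Thus $\mathbb E_0(N-k+1)_+^2\le\sum_{i\ge k}i^2\nu^i/i!\le C\nu^k$. Also $\mathbb E_0\hat\psi^2\le Cv$. Since $\hat\psi\ge0$, we may replace $N-k+1$ in (15) by its positive part. The Cauchy–Schwarz inequality then yields

$$
\sigma^2/4\le Cv\nu^k\le Cc_0^{k(d+r+2)/2},
$$

which is false for small $c_0$. ∎

### A.4 Proofs of the theorems

**Proof of theorem 1.** Lemma 6 gives both lower bounds.

For $v\le1$ and $\psi>0$, apply lemma 2 with $\chi=\psi$ and $Q=\Lambda=\lceil C/v\rceil$, for a large $C$. The mean squared distance from the nonrandom quantity $\psi(g_0)$ is then at most $v$, and hence so is the variance. Since $m\asymp nv$, the bias is $O(h_0^s)=O\{(nv)^{-s/d}\}$. For unrestricted estimation of a general $\psi$, add a constant to make it positive and subtract that constant from the estimate. The estimator for $v=1$ also covers every bounded range of $v\ge1$.

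It remains to bound $\mathscr B(v)$ for large $v$. Take $Q$ constant, so that $h_0\asymp n^{-1/d}$. By Taylor's theorem,

$$
\psi\{f(0)\}=\psi(\tilde y)+\sum_{j=1}^{J-1}a_j\zeta^j+O(\delta^J),
$$

with known bounded coefficients $a_j$. Choose $L=O(\log n)$ such that $2^{dL}$ is a small multiple of $v$, up to a factor $2^d$. Estimate $\zeta$ by $\hat P_{1L}$. For $j\ge2$, estimate $\zeta^j$ by $\hat P_{jL'}$, where

$$
L'=\max\big\{0,\ L-\lfloor(2s)^{-1}\log_2(1/\delta)\rfloor\big\}.
$$

By lemma 3, each term with $j\ge2$ has bias at most $C\delta^{1/2}(L+1)^Jh_L^s+C\delta^J$ and second moment at most $C+C(L+1)^{2J}\delta^{d/(2s)}2^{dL}$. Powers of $\delta$ absorb the powers of $L+1$. So the estimator has second moment at most $C2^{dL}\le v$ and bias $O(h_L^s)=O\{(nv)^{-s/d}\}$. ∎

**Proof of theorem 2.** For (i), separate $\mu_j(y)$ from the closure of $\mathscr M_j$ by a linear functional that is nonnegative on the cone. Its coefficients define a polynomial to which lemma 7 applies.

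For (ii), we construct the weights in (11). Write $e_k=(1,k,\dots,k^{j-1})$, and note that $e_0,\dots,e_{j-1}$ form a basis. An interior point of $\mathscr M_{j-1}$ remains in the cone after subtracting a small multiple of $\sum_{k<j}e_k$. It is therefore interior to the cone generated by finitely many $e_k$. By compactness, a single set $e_0,\dots,e_K$ serves for all $\mu_{j-1}(y)$ with $y\in[a,b]$.

Subtracting a small multiple of $\sum_{k\le K}e_k$ now shows that each $\mu_{j-1}(y)$ has a representation with all $K+1$ weights positive. Adjusting the weights on the basis extends this representation smoothly to a neighborhood of $y$. A partition of unity gives (11).

Apply lemma 5 with $Q$ constant and $V\asymp n^{(j-1)s/(d\gamma)}$. The bias is $O(n^{-js/d})$, and the variance is bounded by a power of $n$. ∎

**Proof of theorem 3.** For $\alpha<0$, use theorem 1 with $v=1$ and lemma 7 with $P(t)=t$.

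Let $\alpha>0$ and $k=\lceil\alpha\rceil$. The lower bound follows from lemma 8 and, if $\alpha$ is not an integer, from lemma 7 with $P(t)=(t-k+1)(t-k)$.

For bounded $v$, the upper bound follows from theorem 1. For larger $v$, take $Q$ constant and choose $L$ such that $V\asymp v^{1/k}$ and $CV^k\le v$. If $\alpha=k$, multiply $k$ independent copies of the estimator in lemma 4. Otherwise, apply lemma 5 with $j=2$, $K=k$, and the two nonzero weights

$$
p_{k-1}(y)=(k-\alpha)y^\alpha,\qquad p_k(y)=(\alpha-k+1)y^\alpha.
$$

In both cases the variance is at most $v$ and the bias is of the order stated in (1). ∎
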